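# Exact rates of CQ algorithms on every consistent split feasibility problem, up to a sharp stepsize threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Hu, Li and Yao proved convergence rates for the varying stepsize CQ algorithm under bounded linear regularity. We determine the worst-case rate of each individual problem. Consider a consistent split feasibility problem in Hilbert spaces, with operator $A$ and linear regularity modulus $\gamma\ge0$. For prescribed stepsizes $0<\beta_k\le 2/(\|A\|^2+\gamma^2)$, the worst factor by which $n$ steps reduce the distance to the solution set, over starting points in $C$, equals $\prod_{k<n}(1-\beta_k\gamma^2)$. The threshold is sharp. For stepsizes uniformly below it, a single starting point comes arbitrarily close to this exponential rate, however the stepsizes are selected. This identifies the best exponent in the estimate of Wang et al. in that range. The identity also extends the Kayalar–Weinert formula for alternating projections from subspaces to intersecting convex sets. Finally, for nonsummable stepsizes at most $1/\|A\|^2$, we characterize the positive sequences that occur as residuals of the algorithm.

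## 1 Introduction

Consider real Hilbert spaces $H_1,H_2$, a bounded linear operator $A:H_1\to H_2$, and closed convex sets $C\subseteq H_1$, $Q\subseteq H_2$. The split feasibility problem (SFP) of Censor and Elfving [9] asks for a point of
$$S:=C\cap A^{-1}Q. \tag{1.1}$$
We always assume $\emptyset\ne S\ne C$, and write $L:=\|A\|^2$. The standard method is Byrne's CQ algorithm [7], taken here with varying stepsizes.

**Algorithm 1.1.** From $x_0\in C$ and stepsizes $\beta_n>0$, compute
$$x_{n+1}=P_C\big(x_n-\beta_nA^*(I-P_Q)Ax_n\big).$$

The *linear regularity modulus* of the SFP is
$$\gamma:=\inf_{x\in C\setminus S}\frac{\mathrm d_Q(Ax)}{\mathrm d_S(x)}\in[0,\|A\|]. \tag{1.2}$$
Wang, Hu, Li and Yao [19] call the SFP *boundedly linearly regular* if the corresponding infimum over each bounded subset of $C\setminus S$ is positive. Under this hypothesis they proved convergence to some $x^*\in S$, with
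$$\|x_n-x^*\|\le c\,q^{\tau_n},\qquad \tau_n:=\sum_{k<n}\beta_k,\quad 0<q<1. \tag{1.3}$$
Their theorem covers stepsizes eventually in a compact subset of $(0,2/L)$, nonsummable diminishing stepsizes, and the dynamic stepsize of [14]. In terms of $\gamma$ and $L$, their proof gives the factor $\sqrt{1-\beta(2-\beta L)\gamma^2}$ per step.

Cegielski, Reich and Zalas [8] obtained linear rates for more general CQ-type methods. The analysis of projected gradients under quadratic growth in [16] gives the factor $\sqrt{(L-\gamma^2)/(L+\gamma^2)}$ for $\beta=1/L$. In the converse direction, Luke, Teboulle and Thao [15] showed that regularity is necessary for alternating projections between convex sets in Euclidean space to converge at a common linear rate. Exact rates for individual problems are classical for subspaces [13, 17], where spectral theory applies.

We ask how far (1.3) can be improved *on a given problem*. One might expect a problem with curved sets or corners to converge faster, or more slowly, than a linear problem with the same modulus. Our main result, Theorem 2.4, excludes both in the worst case over starting points. For every SFP and all prescribed stepsizes $\beta_k\le2/(L+\gamma^2)$,
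$$\sup_{x_0\in C\setminus S}\frac{\mathrm d_S(x_n)}{\mathrm d_S(x_0)}=\prod_{k<n}(1-\beta_k\gamma^2). \tag{1.4}$$
At the threshold the factor per step is $(L-\gamma^2)/(L+\gamma^2)$, the square of the one quoted from [16]. The inequality "$\ge$" remains true for all $\beta_k\le1/\gamma^2$.

When the stepsizes stay uniformly below the threshold, we also bound a single orbit from below for all $n$. This gives the best common $q$ in (1.3), even if $c$ may depend on the starting point. The main tool is a monotonicity property of the slope of $x\mapsto\mathrm d_Q(Ax)$ along the iteration.

Section 2 contains these results and examples marking their limits. Section 3 describes individual orbits and their residuals for nonsummable stepsizes at most $1/L$. Section 4 concludes, and the Appendix proves the properties of the slope.

## 2 Exact convergence rates of CQ algorithms

We write $P_\Omega$, $\mathrm d_\Omega$ and $N_\Omega$ for the projection, distance function and normal cone of a nonempty closed convex set $\Omega$, and $t_+:=\max\{t,0\}$. Put
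$$r(x):=(I-P_Q)Ax,\qquad g(x):=\|r(x)\|,\qquad T_\beta x:=P_C(x-\beta A^*r(x)).$$
The residual $g$ is convex and continuous. Where it is positive, its gradient is $A^*r(x)/g(x)$. Any $\zeta\in S$ can be moved to the origin by replacing $C,Q$ with $C-\zeta$, $Q-A\zeta$. After this translation, $0\in C$ and $0\in Q$.

The following facts are standard consequences of the characterization of projections and the firm nonexpansiveness of $I-P_Q$; see [3, 19].

**Proposition 2.1.** *Let $w\in\Omega$, $z\in S$ and $\beta>0$. For all $x,y$ in the appropriate spaces:*

(i) $\langle y-P_\Omega y,w-P_\Omega y\rangle\le0$ *and* $\|P_\Omega y-w\|^2\le\|y-w\|^2-\mathrm d_\Omega^2(y)$.

(ii) $\langle A^*r(x),x-z\rangle\ge g(x)^2$.

(iii) $\|T_\beta x-T_\beta y\|^2\le\|x-y\|^2-\beta(2-\beta L)\|r(x)-r(y)\|^2$. *The map $T_\beta$ fixes each point of $S$ and is $\max\{1,\beta L-1\}$-Lipschitz.*

**Definition 2.2.** The *slope* at $x\in C\setminus S$ is
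$$\sigma(x):=\frac1{g(x)}\min_{\nu\in N_C(x)}\|A^*r(x)+\nu\|.$$

The next proposition is proved in the Appendix. Part (i) is a case of the known characterization of error bounds by slopes [1]. Parts (ii) and (iii) together give the monotonicity.

**Proposition 2.3.** *Let $x\in C\setminus S$ and $\beta>0$. Set*
$$x^+:=T_\beta x,\qquad t:=\frac{g(x^+)}{g(x)},\qquad h:=\frac{\|x-x^+\|}{\beta g(x)}.$$

(i) $g(x)\le\sigma(x)\mathrm d_S(x)$ *and* $\sigma(x)\le\|A\|$. *Moreover,* $\inf_{C\setminus S}\sigma=\gamma$.

(ii) $h\le\sigma(x)$ *and* $t\ge1-\beta\sigma(x)^2$.

(iii) *If $t>0$ and $\beta L\le1+t$, then $\sigma(x^+)\le h$.*

(iv) *If $t>0$ and $\beta L\le1$, then $1-t\ge\beta h\,\sigma(x^+)$.*

For prescribed stepsizes $\beta_0,\dots,\beta_{n-1}$, denote the left side of (1.4) by $W_n$.

**Theorem 2.4.** *The following hold for every SFP with $\emptyset\neq S\neq C$.*

(i) *For all positive prescribed stepsizes,*
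$$\prod_{k<n}(1-\beta_k\gamma^2)_+\le W_n\le\prod_{k<n}\max\{1-\beta_k\gamma^2,\ \beta_kL-1\}. \tag{2.1}$$
*In particular, (1.4) holds if $\beta_k\le2/(L+\gamma^2)$ for all $k<n$.*

(ii) *Let $0<\bar\beta<2/(L+\gamma^2)$. Let $s>\gamma$ be close enough to $\gamma$ that $\bar\beta(L+s^2)\le2$ and $\bar\beta s^2<1$. Then there is $x_0\in C\setminus S$ such that, for every stepsize sequence in $(0,\bar\beta]$ and every $n$,*
$$\mathrm d_S(x_n)\ge\frac{g(x_0)}s\prod_{k<n}(1-\beta_ks^2). \tag{2.2}$$

*Proof.* **The upper bound in (2.1).** We show that
$$\mathrm d_S(T_\beta x)\le\max\{1-\beta\gamma^2,\beta L-1\}\,\mathrm d_S(x)\qquad(x\in C).$$
The maximum is nonnegative because $\gamma^2\le L$. If it is at least $1$, the claim follows from Proposition 2.1(iii). Otherwise it suffices to prove $\mathrm d_S(T_\beta x)\le\rho\,\mathrm d_S(x)$ for every $\rho\in(0,1)$ with
$$\beta\gamma^2\ge1-\rho,\qquad \beta L\le1+\rho. \tag{2.3}$$

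Write $x^+:=T_\beta x$ and $r:=r(x)$. We apply the regularity inequality at the intermediate point
$$y:=\frac{\rho x+x^+}{1+\rho}\in C.$$
Translate so that $P_Sy=0$, and set $z:=P_Sx$ and $w:=\frac{\rho}{1+\rho}z\in S$. The point $\frac{2\rho}{1+\rho}(Ax-r)$ lies in $Q$, so
$$\gamma\|\rho x+x^+\|\le(1+\rho)g(y)\le\|A(x^+-\rho x)+2\rho r\|.$$
Square this and use $\|r\|^2\le\langle A^*r,x-w\rangle$ to obtain
$$\gamma^2\|\rho x+x^+\|^2\le L\|x^+-\rho x\|^2+4\rho\langle A^*r,x^+-\rho w\rangle. \tag{2.4}$$
Since $\rho w\in C$, Proposition 2.1(i) gives
$$\beta\langle A^*r,x^+-\rho w\rangle\le\langle x-x^+,x^+-\rho w\rangle.$$
Multiplying (2.4) by $\beta$ and using (2.3), we get
$$(1-\rho)\|\rho x+x^+\|^2\le(1+\rho)\|x^+-\rho x\|^2+4\rho\langle x-x^+,x^+-\rho w\rangle.$$
The terms in $\langle x,x^+\rangle$ cancel. Dividing by $2\rho$ leaves
$$\|x^+\|^2\le\rho^2\|x\|^2-2\rho\langle x-x^+,w\rangle.$$
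From $P_Sy=0$ we have $\langle\rho x+x^+,w\rangle\le0$. Hence
$$\langle x-x^+,w\rangle\ge(1+\rho)\langle x,w\rangle=\rho\langle x,z\rangle,$$
and therefore
$$\mathrm d_S^2(x^+)\le\|x^+\|^2\le\rho^2\big(\|x\|^2-2\langle x,z\rangle\big)\le\rho^2\|x-z\|^2=\rho^2\mathrm d_S^2(x).$$

**The lower bound in (2.1).** We may assume $\beta_k\gamma^2\le1$ for all $k<n$. We show that the segment joining a point of almost minimal slope to its projection onto $S$ is almost invariant.

By Proposition 2.3(i), we can let $u$ run through a sequence in $C\setminus S$ with $\sigma(u)\to\gamma$. The symbol $o(\cdot)$ refers to this sequence, with $n$ and the stepsizes fixed. For each $u$, translate so that $P_Su=0$, and put $\delta:=\|u\|$. Choose $\nu\in N_C(u)$ so that $p:=A^*r(u)+\nu$ has norm $\sigma(u)g(u)$.

Since $\gamma\delta\le g(u)\le\sigma(u)\delta$, we have $g(u)=\gamma\delta+o(\delta)$ and $\|p\|=\gamma^2\delta+o(\delta)$. Also $\langle\nu,u\rangle\ge0$, so
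$$g(u)^2\le\langle A^*r(u),u\rangle\le\langle p,u\rangle\le\|p\|\delta.$$
Both ends equal $\gamma^2\delta^2+o(\delta^2)$. Expanding $\|p-\gamma^2u\|^2$, we conclude that
$$\langle\nu,u\rangle=o(\delta^2),\qquad p=\gamma^2u+o(\delta). \tag{2.5}$$

Fix $a\in[0,1]$ and $\beta>0$ with $\beta\gamma^2\le1$. Then $au\in C$, $\mathrm d_S(au)=a\delta$ and $aP_QAu\in Q$. By Proposition 2.1(i),
$$\|r(au)-ar(u)\|^2\le a^2g(u)^2-g(au)^2\le a^2\big(g(u)^2-\gamma^2\delta^2\big)=o(\delta^2).$$
With $b:=a(1-\beta\gamma^2)\in[0,1]$, this and (2.5) give
$$au-\beta A^*r(au)=bu+a\beta\nu+o(\delta).$$
Let $v:=P_C(bu+a\beta\nu)$. Since $bu\in C$ and $\nu\in N_C(u)$,
$$\|v-bu\|^2\le a\beta\langle\nu,v-bu\rangle\le a\beta(1-b)\langle\nu,u\rangle=o(\delta^2).$$
Thus $T_\beta(au)=a(1-\beta\gamma^2)u+o(\delta)$. Each $T_{\beta_k}$ is Lipschitz, so by induction the orbit of $x_0=u$ satisfies
$$x_n=\prod_{k<n}(1-\beta_k\gamma^2)\,u+o(\delta).$$
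Hence $\mathrm d_S(x_n)/\delta\to\prod_{k<n}(1-\beta_k\gamma^2)$, which proves (2.1). If $\beta_k\le2/(L+\gamma^2)$, then $1-\beta_k\gamma^2\ge\max\{0,\beta_kL-1\}$, so the two bounds coincide.

**Assertion (ii).** Choose $x_0\in C\setminus S$ with $\sigma(x_0)<s$. Suppose that $x_k\notin S$ and $\sigma(x_k)\le s$. By Proposition 2.3(ii), the ratio $t:=g(x_{k+1})/g(x_k)$ satisfies
$$t\ge1-\beta_ks^2>0,\qquad 1+t\ge2-\beta_ks^2\ge\beta_kL.$$
So $x_{k+1}\notin S$, and Proposition 2.3(ii),(iii) give $\sigma(x_{k+1})\le s$. By induction and Proposition 2.3(i),
$$s\,\mathrm d_S(x_n)\ge g(x_n)\ge g(x_0)\prod_{k<n}(1-\beta_ks^2).\qquad\square$$

**Remark 2.5.** The point $x_0$ in (ii) is chosen before the stepsizes, so (2.2) applies to every adaptive rule with values in $(0,\bar\beta]$. The constant $g(x_0)/s$ is at least $(\gamma/s)\mathrm d_S(x_0)$.

To compare with [19], we localize. Fix $\bar z\in S$ and put $C_R:=\{x\in C:\|x-\bar z\|\le R\}$, considering only radii with $C_R\not\subseteq S$. Let $\gamma_R$ be the infimum (1.2) taken over $C_R\setminus S$. Bounded linear regularity means that every $\gamma_R$ is positive.

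The maps $P_S$ and $T_\beta$, for $\beta\le2/L$, are nonexpansive and fix $\bar z$, so they map $C_R$ into itself. Consequently the SFP with data $(C_R,Q,A)$ has modulus $\gamma_R$. On $C_R$ it has the same distances to the solution set as the original problem and, for these stepsizes, the same orbits. Thus for $\beta_k\le2/L$, Theorem 2.4 holds with $C_R,\gamma_R$ in place of $C,\gamma$.

Given a stepsize sequence, let $q_R$ be the infimum of those $q\in(0,1)$ for which every orbit starting in $C_R$ satisfies (1.3). Here $c$ and $x^*\in S$ may depend on the orbit. Set $q_R:=1$ if there is no such $q$.

**Corollary 2.6.** *Let the stepsizes be prescribed, with $\sum_k\beta_k=\infty$ and $\bar\beta:=\sup_k\beta_k<2/L$.*

(i) *If $\bar\beta<2/(L+\gamma_R^2)$, then*
$$q_R=\limsup_{n\to\infty}\Big(\prod_{k<n}(1-\beta_k\gamma_R^2)\Big)^{1/\tau_n}.$$
*This equals $(1-\beta\gamma_R^2)^{1/\beta}$ if $\beta_k\equiv\beta$, and $e^{-\gamma_R^2}$ if $\beta_k\to0$.*

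(ii) *The SFP is boundedly linearly regular if and only if $q_R<1$ for every $R$.*

*Proof.* The distance from the iterates to each point of $S$ is nonincreasing, so $\|x_m-x_n\|\le2\mathrm d_S(x_n)$ for $m\ge n$. If $\mathrm d_S(x_n)\to0$, the orbit therefore has a limit $x^*\in S$, and
$$\mathrm d_S(x_n)\le\|x_n-x^*\|\le2\mathrm d_S(x_n).$$

(i) The inequality "$\le$" now follows from (2.1). For $s>\gamma_R$ close to $\gamma_R$, (2.2) shows that $q_R$ is at least the same upper limit with $s$ in place of $\gamma_R$. Moreover,
$$\ln(1-\beta_ks^2)\ge\ln(1-\beta_k\gamma_R^2)-\beta_k\frac{s^2-\gamma_R^2}{1-\bar\beta s^2}.$$
Letting $s\downarrow\gamma_R$ gives "$\ge$".

(ii) If $\gamma_R=0$, then (i) gives $q_R=1$. If $\gamma_R>0$, put $\eta:=\min\{\gamma_R^2,\,2/\bar\beta-L\}>0$. The $k$th factor on the right of (2.1) is at most $1-\beta_k\eta$, so $q_R\le e^{-\eta}$. $\square$

For subspaces, the next formula is due to Kayalar and Weinert [13], and $\theta$ is the Friedrichs angle.

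**Corollary 2.7.** *Let $C,Q$ be closed convex subsets of a Hilbert space $H$, neither containing the other, with $S=C\cap Q\ne\emptyset$. Define $\theta\in[0,\pi/2]$ by $\sin\theta=\inf_{x\in C\setminus S}\mathrm d_Q(x)/\mathrm d_S(x)$. Then $\theta$ is symmetric in $C$ and $Q$, and*
$$\sup_{x\in H\setminus S}\frac{\mathrm d_S\big((P_CP_Q)^nx\big)}{\mathrm d_S(x)}=\cos^{2n-1}\theta\qquad(n\ge1).$$

*Proof.* Call the supremum $K_n$. Put $\kappa:=\cos\theta$, and define $\kappa'$ by exchanging $C$ and $Q$. Proposition 2.1(i) gives
$$\mathrm d_S(P_Qx)\le\kappa\,\mathrm d_S(x)\quad(x\in C),\qquad \mathrm d_S(P_Cx)\le\kappa'\mathrm d_S(x)\quad(x\in Q).$$
With $A=I$ and $\beta_k\equiv1$, (1.4) reads $W_n=\kappa^{2n}$. The case $n=1$ yields $\kappa^2\le\kappa\kappa'$, and symmetrically $\kappa'^2\le\kappa\kappa'$. Adding these gives $\kappa=\kappa'$.

The first projection does not increase $\mathrm d_S$, so $K_n\le\kappa^{2n-1}$. Conversely, $(P_CP_Q)^nx=(P_CP_Q)^nP_Qx$ implies $\kappa^{2n}=W_n\le K_n\kappa$. This gives equality when $\kappa>0$, and for $\kappa=0$ the upper bound suffices. $\square$

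Similarly, let $Q_1,\dots,Q_m\subseteq H$ be closed convex sets with intersection $S$, where $\emptyset\neq S\neq H$, and let $w_i>0$ sum to $1$. Take $C=H$, $Ax=(\sqrt{w_i}\,x)_i$ and $Q=\prod_i\sqrt{w_i}\,Q_i$. Then $T_1=\sum_iw_iP_{Q_i}$, and (1.4) gives
$$W_n=(1-\gamma^2)^n,\qquad \gamma^2=\inf_{x\notin S}\frac{\sum_iw_i\mathrm d_{Q_i}^2(x)}{\mathrm d_S^2(x)}.$$
This is a convex counterpart of the exact bound for simultaneous projections onto subspaces in [17].

Three examples mark the limits of these results.

**Example 2.8** (the threshold is sharp). Let $A=\operatorname{diag}(a,b)$ with $0<a<b$, and let $Q=\{0\}$. For both $C=\mathbb R^2$ and $C=\mathbb R\times\{0\}$ we have $\gamma=a$ and $L=b^2$. Take a constant stepsize with $2/(a^2+b^2)<\beta\le1/a^2$. Then $W_n=(\beta b^2-1)^n$ for the first problem and $W_n=(1-\beta a^2)^n$ for the second. So beyond the threshold both bounds in (2.1) are attained, and $\gamma$ and $L$ no longer determine the rate.

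**Example 2.9** (the dynamic stepsize). Let $C=H_1=\mathbb R$ and $Au=(u,0)$, and let $Q$ be the closed unit disc centred at $(0,1)$. This is [19, Example 2.8] with the constraint absorbed into $A$. Here $g(u)=\sqrt{1+u^2}-1$, so $S=\{0\}$ and every $\gamma_R$ vanishes. The dynamic stepsize $\beta_n=\|r(u_n)\|^2/\|A^*r(u_n)\|^2$ is unbounded on this problem, and gives
$$u_{n+1}=\frac{u_n}{1+\sqrt{1+u_n^2}}.$$
Every step at least halves the error. For this rule, a common linear rate in $n$ does not force regularity.

**Example 2.10** (general smooth objectives). Algorithm 1.1 is the projected gradient method for $f=g^2/2$, whose quadratic growth constant is $\gamma^2$. Theorem 2.4 does not extend to arbitrary smooth convex $f$. Let $f:\mathbb R\to\mathbb R$ be even with $f(0)=0$, and let $f'(u)$ equal $u$, $1$ and $u-1$ on $[0,1]$, $[1,2]$ and $[2,\infty)$, respectively. Then $f'$ is $1$-Lipschitz and $\inf_{u\neq0}2f(u)/u^2=2/3$.

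For $0<\beta<1$, the gradient step from $u=2$ has factor $1-\beta/2>1-2\beta/3$. On the other hand, every nonzero orbit eventually has factor $1-\beta<1-2\beta/3$. Thus the analogues of the upper bound and of (2.2) both fail.

**Remark 2.11.** The closest earlier work is [15, Section 5]. It uses the fact that ratios of successive step lengths of convex alternating projections do not decrease, which is a forerunner of Proposition 2.3. For a constant $\beta\le1/L$, the isometry $x\mapsto(\sqrt\beta Ax,(I-\beta A^*A)^{1/2}x)$ turns Algorithm 1.1 into alternating projections. That case of Corollary 2.6(ii) should therefore be regarded as a version of their result.

Upper bounds for projections onto convex sets in terms of regularity or angles go back to [2, 11]. Monotonicity of the slope along continuous subgradient flows is classical [6]. To our knowledge, the identity (1.4) for general convex sets and the lower bound (2.2) for varying stepsizes up to the threshold are new.

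## 3 Residual sequences of CQ algorithms

We now follow a single orbit, without assuming regularity. For a positive sequence $\{g_n\}$, define its *decay rates*
$$\lambda_n:=\frac{g_n-g_{n+1}}{\beta_ng_n},\qquad\text{so that}\qquad g_n=g_0\prod_{k<n}(1-\beta_k\lambda_k). \tag{3.1}$$

**Theorem 3.1.** *Suppose that $\beta_n\le1/L$, that $\sum_n\beta_n=\infty$, and that the orbit $\{x_n\}$ never enters $S$. Put $g_n:=g(x_n)$ and $\sigma_n:=\sigma(x_n)$. Then*
$$L\ge\sigma_0^2\ge\lambda_0\ge\sigma_1^2\ge\lambda_1\ge\cdots\ge\gamma^2. \tag{3.2}$$
*Let $\sigma_\infty:=\lim_n\sigma_n$.*

(i) *If $\sigma_\infty=0$, then $\mathrm d_S(x_n)^{1/\tau_n}\to1$, so (1.3) fails for every $q<1$.*

(ii) *If $\sigma_\infty>0$, then $x_n$ converges to some $x^*\in S$, and*
$$\frac{g_n}{\sqrt{\lambda_{n-1}}}\le\mathrm d_S(x_n)\le\|x_n-x^*\|\le\frac{g_n}{\sigma_\infty}\qquad(n\ge1). \tag{3.3}$$
*These four quantities are asymptotically equivalent. In particular,*
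$$\frac{\|x_{n+1}-x^*\|}{\|x_n-x^*\|}=1-\beta_n\sigma_\infty^2+o(1).$$

*Proof.* Put $h_n:=\|x_n-x_{n+1}\|/(\beta_ng_n)$. Proposition 2.3(ii)–(iv) give
$$\sigma_n^2\ge\lambda_n\ge h_n\sigma_{n+1},\qquad h_n\ge\sigma_{n+1}. \tag{3.4}$$
Together with Proposition 2.3(i), this proves (3.2).

If $\sigma_\infty=0$, then $\lambda_n\to0$, and (3.1) gives $\ln g_n=o(\tau_n)$. Assertion (i) follows from $g_n/\|A\|\le\mathrm d_S(x_n)\le\mathrm d_S(x_0)$.

If $\sigma_\infty>0$, then $g_n\to0$ by (3.1), and (3.4) yields
$$\|x_k-x_{k+1}\|\le\frac{\beta_kg_k\lambda_k}{\sigma_{k+1}}\le\frac{g_k-g_{k+1}}{\sigma_\infty}.$$
Summing over $k\ge n$ proves convergence to a point of $S$ and the last inequality in (3.3). The first follows from $g_n\le\sigma_n\mathrm d_S(x_n)$ and $\sigma_n^2\le\lambda_{n-1}$. The remaining claims follow because $\lambda_n\to\sigma_\infty^2$. $\square$

In case (ii), two consecutive residuals therefore give a computable and asymptotically exact estimate of the error.

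Next we show that, apart from summability, (3.2) is the only restriction on the residuals. The question is modelled on the one answered for GMRES in [12]. Siegel and Wojtowytsch [18] found a similar difference between finite and infinite dimensions for convex gradient flows.

**Theorem 3.2.** *Let $L_0>0$ and $\gamma_0\ge0$, and let $0<\beta_n\le1/L_0$ with $\sum_n\beta_n=\infty$. Call a positive sequence $\{g_n\}$ realizable if $g_n=\mathrm d_Q(Ax_n)$ for an orbit of Algorithm 1.1 with these stepsizes, on some consistent SFP with $\|A\|^2\le L_0$ and $\gamma\ge\gamma_0$.*

(i) *The sequence is realizable if and only if*
$$L_0\ge\lambda_0\ge\lambda_1\ge\cdots\ge\gamma_0^2\qquad\text{and}\qquad\sum_n\beta_ng_n^2<\infty. \tag{3.5}$$

(ii) *It is realizable with $\dim H_1<\infty$ if and only if (3.5) holds and*
$$\sum_n\beta_ng_n\sqrt{\lambda_n}<\infty. \tag{3.6}$$
*In that case one can take $H_1=\mathbb R^2$.*

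*In both parts one can take $H_2=\mathbb R$ and $Q=\{0\}$.*

*Proof.* **Necessity.** The chain in (3.5) follows from (3.2). Proposition 2.1(iii) with $y=P_Sx_0$ gives $\sum_n\beta_ng_n^2\le\mathrm d_S^2(x_0)$.

Let $\dim H_1<\infty$. We argue as in [5]. For $\beta\le1/L$ and $y\in C$, the projected gradient inequality [4, Lemma 2.3] states that
$$\beta\big(g(T_\beta x)^2-g(y)^2\big)\le\|x-y\|^2-\|T_\beta x-y\|^2.$$
Since $g_n$ is nonincreasing, it follows that $\|x_{n+1}-x_m\|\le\|x_n-x_m\|$ for all $m>n$. A bounded sequence in Euclidean space with this property has finite length, by the rectifiability theorem for possibly discontinuous self-contracted curves [10]. Thus $\sum_n\beta_ng_nh_n<\infty$.

By (3.4), $h_n\ge\sqrt{\lambda_{n+1}}$. Since $\beta_ng_n$ is bounded and $\sum_n(\sqrt{\lambda_n}-\sqrt{\lambda_{n+1}})<\infty$, we obtain (3.6).

**Sufficiency.** By (3.5) and $\sum_n\beta_n=\infty$, the sequence $g_n$ decreases to $0$. Hence
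$$\sum_{k\ge n}\beta_kg_k\lambda_k=g_n. \tag{3.7}$$
Suppose we have vectors $a,\xi_0,\xi_1,\dots$ in a Hilbert space $H_1$ such that $\sum_k\beta_kg_k\xi_k$ converges and
$$\|a\|^2=L_0,\qquad\|\xi_k\|^2=\langle a,\xi_k\rangle=\lambda_k,\qquad
\langle\xi_n-a,\xi_k\rangle\ \begin{cases}\le0,&k\le n,\\ \ge0,&k>n.\end{cases} \tag{3.8}$$
Define
$$x_n:=\sum_{k\ge n}\beta_kg_k\xi_k,\qquad C:=\overline{\operatorname{conv}}\{x_n:n\ge0\},\qquad A:=\langle a,\cdot\rangle,\qquad Q:=\{0\}.$$
Since $x_n\to0$, we have $0\in S$. By (3.7), $Ax_n=g_n$.

The sign conditions in (3.8) give $\langle\xi_n-a,x_j-x_{n+1}\rangle\le0$ for every $j$. Therefore
$$x_n-\beta_ng_na-x_{n+1}=\beta_ng_n(\xi_n-a)\in N_C(x_{n+1}),$$
which means that $x_{n+1}=T_{\beta_n}x_n$. Furthermore,
$$\gamma_0\|x_n\|\le\sum_{k\ge n}\beta_kg_k\gamma_0\sqrt{\lambda_k}\le g_n=Ax_n.$$
By convexity and continuity, $\gamma_0\mathrm d_S(x)\le\gamma_0\|x\|\le Ax$ throughout $C$, so $\gamma\ge\gamma_0$. It remains to find the vectors.

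For (i), take $H_1=L^2(0,L_0)$ and $a\equiv1$, and let $\xi_k$ be the indicator function of $(0,\lambda_k)$. Then $\langle\xi_j,\xi_k\rangle=\min\{\lambda_j,\lambda_k\}$, which gives (3.8). The series has nonnegative terms. It converges in $H_1$ because, by (3.7),
$$\int_0^{L_0}\Big(\sum_k\beta_kg_k\xi_k\Big)^2\le2\sum_j\beta_jg_j\sum_{k\ge j}\beta_kg_k\lambda_k=2\sum_j\beta_jg_j^2<\infty.$$

For (ii), take $H_1=\mathbb R^2$ and
$$a:=(0,\sqrt{L_0}),\qquad\alpha_k:=\arcsin\sqrt{\lambda_k/L_0},\qquad\xi_k:=\sqrt{\lambda_k}\,(\cos\alpha_k,\sin\alpha_k).$$
Then
$$\langle\xi_n-a,\xi_k\rangle=\sqrt{L_0\lambda_k}\,\cos\alpha_n\,\sin(\alpha_n-\alpha_k).$$
The angles are nonincreasing, so (3.8) holds. The series converges by (3.6). $\square$

**Remark 3.3.** If $\gamma_0>0$, the chain in (3.5) implies $\sum_n\beta_ng_n\le g_0/\gamma_0^2$, so both summability conditions are automatic. Every realizable sequence then occurs in the plane.

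If $\gamma_0=0$, the dimension matters. For $\beta_n\equiv1$ and $L_0=1$, the log-convex sequence $g_n=(n+2)^{-1/2}/\ln(n+2)$ has $\lambda_n\sim1/(2n)$. It satisfies (3.5) but not (3.6), so it is realizable only in infinite dimensions.

## 4 Conclusion

For prescribed stepsizes up to $2/(\|A\|^2+\gamma^2)$, the modulus $\gamma$ determines the worst-case $n$-step contraction of the CQ algorithm on every consistent problem. For nonsummable stepsizes uniformly below the corresponding threshold on a ball, the common constant $q$ in (1.3) can be lowered to any value above the one in Corollary 2.6. On no problem can it be lowered further. For nonsummable stepsizes at most $1/\|A\|^2$, Theorem 3.2 lists all positive residual sequences.

Above the threshold we have only the bounds (2.1), both of which are attained. We have not determined the rate of the dynamic stepsize on individual problems, and Example 2.9 shows that it can be linear even when $\gamma=0$.

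## A Appendix: Proof of Proposition 2.3

Write $r:=r(x)$. Choose $\nu\in N_C(x)$ so that $p:=A^*r+\nu$ has norm $\sigma(x)\|r\|$.

(i) The choice of the zero normal in Definition 2.2 gives $\sigma(x)\le\|A\|$. By Proposition 2.1(ii),
$$g(x)^2\le\langle p,x-P_Sx\rangle\le\sigma(x)g(x)\mathrm d_S(x).$$
This proves the first inequality, and also $\sigma(x)\ge\gamma$.

Now let $s>\gamma$, and pick $\bar x\in C$ with $g(\bar x)<s\,\mathrm d_S(\bar x)$. The function $g+s\|\cdot-\bar x\|$ is convex, continuous and coercive, so it has a minimizer $u$ over $C$. Its values on $S$ exceed its value at $\bar x$, so $u\notin S$. The optimality condition provides an element of $\nabla g(u)+N_C(u)$ of norm at most $s$. Hence $\sigma(u)\le s$.

(ii) Put $r^+:=r(x^+)$, $G:=(x-x^+)/\beta$ and $\nu^+:=G-A^*r$. Then $\|G\|=h\|r\|$ and $\nu^+\in N_C(x^+)$. Since $x,x^+\in C$,
$$\langle\nu^+,G\rangle\le0\le\langle\nu,G\rangle. \tag{A.1}$$
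Consequently $\|G\|^2\le\langle A^*r,G\rangle\le\langle p,G\rangle$, and so
$$\|G\|\le\|p\|,\qquad\langle A^*r,G\rangle\le\|p\|^2. \tag{A.2}$$
The first inequality says that $h\le\sigma(x)$.

Next, $P_QAx-P_QAx^+=\beta AG-(r-r^+)$. By Proposition 2.1(i), this vector has nonnegative inner product with $r$ and nonpositive inner product with $r^+$. That is,
$$\beta\langle A^*r,G\rangle\ge\langle r,r-r^+\rangle, \tag{A.3}$$
$$\beta\langle A^*r^+,G\rangle\le\langle r^+,r-r^+\rangle. \tag{A.4}$$
From (A.2), (A.3) and the Cauchy–Schwarz inequality, $(1-t)\|r\|^2\le\beta\|p\|^2$. This completes (ii).

(iii) Let $t>0$, and put $e:=r^+-tr$, which measures the change in direction of the residual. Since $\|r^+\|=t\|r\|$,
$$\langle r,r^+\rangle=t\|r\|^2-\frac{\|e\|^2}{2t}. \tag{A.5}$$
Subtract $t$ times (A.3) from (A.4), and use (A.5):
$$\beta\langle A^*e,G\rangle\le\langle e,r-r^+\rangle=(1+t)\big(\langle r,r^+\rangle-t\|r\|^2\big)=-\frac{1+t}{2t}\|e\|^2.$$
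We estimate the slope at $x^+$ using the rescaled normal $t\nu^+$. Set
$$p^+:=A^*r^++t\nu^+=tG+A^*e.$$
Then $\|p^+\|\ge\sigma(x^+)\,t\|r\|$, while
$$\|p^+\|^2=t^2\|G\|^2+2t\langle A^*e,G\rangle+\|A^*e\|^2\le t^2\|G\|^2-\Big(\frac{1+t}\beta-L\Big)\|e\|^2.$$
If $\beta L\le1+t$, it follows that $\sigma(x^+)\le\|G\|/\|r\|=h$.

(iv) By (A.1), (A.4) and (A.5),
$$2t\beta\langle p^+,G\rangle\le2t^2(1-t)\|r\|^2-\|e\|^2.$$
On the other hand, $p^+-tG=A^*e$ gives
$$2t\langle p^+,G\rangle\ge\|p^+\|^2+t^2\|G\|^2-L\|e\|^2.$$
For $\beta L\le1$, these combine to
$$\beta\big(\|p^+\|^2+t^2\|G\|^2\big)\le2t^2(1-t)\|r\|^2.$$
Dividing by $2t^2\|r\|^2$, we obtain
$$1-t\ge\frac\beta2\big(\sigma(x^+)^2+h^2\big)\ge\beta h\,\sigma(x^+).\qquad\square$$
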